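# Limits of Acceleration for Convex–Concave Saddle Point Problems with Bregman Quadratic Gradient Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex–concave saddle point problems under two-sided quadratic gradient growth (QGG), a condition stated through the Bregman distance to the solution set. Let $\kappa$ be the larger of the primal and dual condition numbers. For large $\kappa$ and $\varepsilon\le1/\kappa$, we construct problems on which every randomized first-order method needs $\Omega(\kappa^{4/7}\log(1/\varepsilon)/\log^5\kappa)$ queries to reduce this distance by the factor $\varepsilon$. The construction uses a non-quadratic distance generating function in exponentially high dimension. For problems without primal–dual coupling, which include the hard instances, we give a randomized method that needs $O(\kappa^{4/7}\log(1/\varepsilon))$ queries in every Bregman geometry. For uncoupled problems, the best geometry-independent exponent under QGG is therefore $4/7$, compared with $1/2$ under quadratic functional growth.

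## 1 Introduction

Fix finite-dimensional normed spaces $\mathcal X,\mathcal Y$ and closed convex sets $X\subseteq\mathcal X$, $Y\subseteq\mathcal Y$. We consider the saddle point (SP) problem

$$\min_{x\in X}\max_{y\in Y}f(x,y),\tag{1}$$

where $f$ is smooth and convex–concave.

Melcher, Jalilzadeh and Yazdandoost Hamedani [1] introduced two substitutes for strong convexity–strong concavity: two-sided quadratic functional growth (QFG) and two-sided quadratic gradient growth (QGG). Both are measured by a Bregman distance, and both allow many solutions. They proved that their generalized accelerated primal–dual (GAPD) method converges linearly under either one. When $f$ has smoothness constants of order one and growth modulus $\mu$, their bounds read $O(L_\psi^2\mu^{-1}\log(1/\varepsilon))$ under QFG and $O(L_\psi^2\mu^{-2}\log(1/\varepsilon))$ under QGG. Here $L_\psi$ is the smoothness constant of the distance generating functions.

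We ask how far such bounds can be improved, by any method, if they are not allowed to depend on the geometry. For quadratic generators, QGG implies QFG with the same modulus [1, Theorem 2.1], and for minimization, restarting an accelerated method then gives a square-root dependence on the condition number. One might expect the same for every generator, since accelerated methods keep their $O(1/k^2)$ rate in every Bregman geometry. We show that this fails under QGG, and we determine the correct exponent for uncoupled problems.

### 1.1 Related Work

**Minimization Problems.** Euclidean QFG and QGG were studied by Necoara, Nesterov and Glineur [2], and the closely related restricted secant inequality by Zhang and Yin [3]. Both papers obtain $O(\sqrt\kappa\log(1/\varepsilon))$ by restarting. Acceleration can fail under relative smoothness [4, 5]. Our objectives are smooth in a norm, where it remains available [6], so the obstruction here is different.

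Our hard objective is a locally smoothed maximum of affine functions, following Guzmán and Nemirovski [7]. The hidden binary string and the treatment of randomized methods follow ideas in [8, 9]. Our method uses the coupling of norm and mirror steps from [6, 10], a residual update in the style of [11], and Nesterov's idea of reducing the objective in a preliminary phase [12].

**Saddle Point Problems.** For Euclidean strongly convex–strongly concave problems, Zhang, Hong and Zhang [13] proved a lower bound that Podlipnova et al. [14] recently sharpened to a tight one. These bounds also apply under two-sided QGG, and they are the strongest we know for that class. Without coupling they reduce to $\Omega(\sqrt\kappa\log(1/\varepsilon))$.

**Variational Inequalities.** Linear rates under Bregman growth of an operator appear in [15, 16]. There the growth is measured from a fixed solution, which forces uniqueness. Our construction relies on the Bregman projection moving within a large solution set.

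**Contribution.** Let $\kappa$ be the larger of the primal and dual condition numbers.

1. For large $\kappa$ and $\varepsilon\le1/\kappa$, two-sided QGG problems require $\Omega(\kappa^{4/7}\log(1/\varepsilon)/\log^5\kappa)$ queries in the worst case over geometries (Theorem 6.2 and Corollary 6.3). The method may be randomized, may query anywhere, and knows the geometry. The dimension and $L_\psi$ are finite but exponentially large.
2. For uncoupled problems, a randomized method attains $O(\kappa^{4/7}\log(1/\varepsilon))$ queries with no smoothness assumption on the generators (Theorem 4.3 and Corollary 4.4).

We do not determine the complexity for general coupling.

## 2 Assumptions and Definitions

**Notation.** Dual norms are written $\|\cdot\|_*$, and $\Delta(I)$ is the probability simplex on a finite set $I$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on the whole space. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

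**Assumption 2.1.** The function $f$ is convex–concave and differentiable on $\mathcal X\times\mathcal Y$, its saddle point set $Z^*=X^*\times Y^*$ is nonempty, and

$$\begin{aligned}\|\nabla_xf(x,y)-\nabla_xf(x',y')\|_*&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yf(x,y)-\nabla_yf(x',y')\|_*&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$

**Definition 2.1 (Bregman Distance).** A *generator* is a differentiable, 1-strongly convex function $\psi$ on a normed space. Its Bregman distance is $\mathbf D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. Given generators on $\mathcal X$ and $\mathcal Y$, let $\bar x=\arg\min_{u\in X^*}\mathbf D(u,x)$, and define $\bar y$ likewise.

**Definition 2.2 (Two-Sided QGG and QFG [1]).** Let $z=(x,y)$, $\bar z=(\bar x,\bar y)$ and $F=(\nabla_xf,-\nabla_yf)$. For $\mu_x,\mu_y>0$, put

$$\mathcal E(z)=\mu_x\mathbf D(\bar x,x)+\mu_y\mathbf D(\bar y,y).$$

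Two-sided QGG means that $\langle F(z)-F(\bar z),z-\bar z\rangle\ge2\mathcal E(z)$ on $X\times Y$. Two-sided QFG means that $f(x,y^*)-f(x^*,y)\ge\mathcal E(z)$ on $X\times Y$ for every $(x^*,y^*)\in Z^*$.

We take $L_{xx}\ge\mu_x$ and $L_{yy}\ge\mu_y$, and set $\kappa=\max\{L_{xx}/\mu_x,L_{yy}/\mu_y\}$.

**Definition 2.3 (Minimization under QGG).** For a problem $\min_Xg$ with solution set $X^*\neq\emptyset$, put $\Phi(x)=\mathbf D(\bar x,x)$. Let $L\ge\mu>0$. We write $g\in\mathcal Q(L,\mu)$ if $g$ is convex, $L$-smooth, and

$$\langle\nabla g(x)-\nabla g(\bar x),x-\bar x\rangle\ge2\mu\Phi(x)\qquad\forall x\in X.$$

In this setting $\kappa=L/\mu$.

Problem (1) is *uncoupled* if $f(x,y)=g_1(x)-g_2(y)$. Such a problem has two-sided QGG exactly when $g_1$ and $g_2$ have QGG with moduli $\mu_x$ and $\mu_y$. To see this, fix one block at a solution for one direction, and add the two inequalities for the other. The same holds for QFG.

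**Definition 2.4 (First-Order Method).** A first-order method knows the norms, feasible sets, generators and constants. It queries the value and gradient of the objective at arbitrary points, chosen adaptively and possibly at random, and returns a feasible point. Only queries are counted.

We use the following standard facts [17, Chapter 5].

- A differentiable convex $g$ is $L$-smooth if and only if $g(x)-g(x')-\langle\nabla g(x'),x-x'\rangle\le\frac L2\|x-x'\|^2$ for all $x,x'$. The left side is then at least $\frac1{2L}\|\nabla g(x)-\nabla g(x')\|_*^2$.
- The conjugate of a closed $m$-strongly convex function is $1/m$-smooth.
- With respect to $\|\cdot\|_p$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $1<p\le2$ and $(p-1)$-smooth for $p\ge2$.

The optimality condition for $\bar x$ and the three-point identity also give

$$\mathbf D(u,x)\ge\Phi(x)+\tfrac12\|u-\bar x\|^2\qquad\forall u\in X^*.\tag{2}$$

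## 3 Proposed Method

Let $g\in\mathcal Q(L,\mu)$. In Sections 3 and 4 we normalize $L=1$, so that $\mu=1/\kappa$. For the analysis we also take $\min_Xg=0$.

For $x,v\in X$ and $\tau,\gamma\in(0,1]$, put $\eta=\gamma/(9\tau)$. Define $(x^+,v^+)=\mathrm{Step}(x,v;\tau,\gamma)$ by

$$\begin{aligned}w&=(1-\tau)x+\tau v,\\ x^+&=\arg\min_{u\in X}\ \langle\nabla g(w),u\rangle+\eta^{-1}\mathbf D(u,x)+\|u-w\|^2,\\ e&=\nabla g(x^+)-\nabla g(w)-s,\\ v^+&=\arg\min_{u\in X}\ \langle e,u\rangle+9\tau\,\mathbf D(u,v).\end{aligned}$$

Here $s$ is a subgradient of $\|\cdot\|^2$ at $x^+-w$ for which the optimality condition of $x^+$ holds. Each step uses two gradients of $g$.

**Algorithm 1** (one epoch, from $x_{\rm in}\in X$).

1. Set $n=\lceil42\kappa^{4/7}\rceil$ and $x=v=x_{\rm in}$.
2. *Phase I.* For $k=1,\dots,n$, set $(x,v)\leftarrow\mathrm{Step}(x,v;\frac2{k+1},1)$.
3. Set $x_0=v_0=x$, $\gamma=\kappa^{-2/7}$ and $\tau=1/(36\gamma\kappa)$.
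4. *Phase II.* For $k=1,\dots,n$, first reset $v_{k-1}\leftarrow x_{k-1}$ with probability $\gamma$. Then set $(x_k,v_k)=\mathrm{Step}(x_{k-1},v_{k-1};\tau,\gamma)$.
5. Return $x_{\rm out}=x_k$, with $k$ uniform on $\{1,\dots,n-1\}$.

Phase I makes the objective small, which under QGG need not make $\Phi$ small. Phase II follows an inexact Bregman proximal trajectory, and the small objective value limits the total size of its errors $e$.

## 4 Convergence Analysis

Write $h(x,u)=\langle\nabla g(x),x-u\rangle$. For $x\in X$ and $u\in X^*$, convexity, QGG and the inequality $\langle\nabla g(\bar x),x-\bar x\rangle\ge0$ give

$$h(x,u)\ge g(x)\ge0,\qquad h(x,\bar x)\ge2\mu\Phi(x).\tag{3}$$

We begin with a single step.

**Lemma 4.1.** *Let $A=\eta(1-\tau)/\tau$. For every $u\in X$,*

$$\eta h(x^+,u)\le\mathbf D(u,x)-\mathbf D(u,x^+)+\eta\langle e,x^+-u\rangle,\tag{4}$$

$$\begin{aligned}\eta\langle e,x^+-u\rangle\le{}&\gamma[\mathbf D(u,v)-\mathbf D(u,v^+)]+A[g(x)-g(x^+)]\\&-\tfrac A2\|\nabla g(x^+)-\nabla g(x)\|_*^2-\tfrac{\eta^2}{2\gamma}\|e\|_*^2.\end{aligned}\tag{5}$$

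*Proof.* Since $\nabla g(w)+s=\nabla g(x^+)-e$, inequality (4) follows from the optimality of $x^+$ and the three-point identity. Taking $u=x$ in (4) yields

$$\langle e,x-x^+\rangle\le\langle\nabla g(x^+),x-x^+\rangle\le g(x)-g(x^+)-\tfrac12\|\nabla g(x^+)-\nabla g(x)\|_*^2.$$

Put $r=\|x^+-w\|$. Then $\|s\|_*=2r$ and $\langle s,x^+-w\rangle=2r^2$. Hence $\|e\|_*\le3r$ and

$$\langle e,x^+-w\rangle\le-r^2\le-\|e\|_*^2/9.$$

The optimality of $v^+$ and Young's inequality give

$$\langle e,v-u\rangle\le9\tau[\mathbf D(u,v)-\mathbf D(u,v^+)]+\|e\|_*^2/(18\tau).$$

Combining these three bounds through $\tau(x^+-v)=(x^+-w)+(1-\tau)(x-x^+)$ proves (5). ∎

**Lemma 4.2.** *For any $n\ge1$, the output $x_0$ of Phase I satisfies*

$$\Phi(x_0)+\tfrac{(n+1)^2}{36}g(x_0)\le2\Phi(x_{\rm in}).$$

*No growth condition is needed.*

*Proof.* At step $k$ we have $\eta_k=(k+1)/18$ and $A_k=(k^2-1)/36$. Thus $A_1=0$ and $A_k+\eta_k=(k+1)^2/36\ge A_{k+1}$. Add (4) and (5) at $u=\bar x_{\rm in}$, use $h\ge g\ge0$, and sum over $k$. ∎

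**Theorem 4.3.** *For every generator and every $g\in\mathcal Q(L,\mu)$, Algorithm 1 uses $4\lceil42\kappa^{4/7}\rceil$ gradients and satisfies $\mathbb E\,\Phi(x_{\rm out})\le\Phi(x_{\rm in})/6$.*

*Proof.* In Phase II we have $\eta=4\gamma^2\kappa$ and $\eta^2\le A\le144\kappa^{8/7}$. Let $u$ be the projection onto $X^*$ of the iterate used at the latest reset, with $u=\bar x_0$ initially. Define

$$\begin{aligned}W_k&=\Phi(x_k)+\mathbf D(u,x_k)+2\gamma\mathbf D(u,v_k)+2Ag(x_k),\\ d_k&=\mathbf D(u,x_k)-\Phi(x_k),\\ R_k&=\eta h(x_k,\bar x_{k-1})+\tfrac12\|\bar x_k-\bar x_{k-1}\|^2+\tfrac{\eta^2}2\|\nabla g(x_k)-\nabla g(x_{k-1})\|_*^2.\end{aligned}$$

*Step 1: the potential.* Consider step $k$ after the possible reset. Add (4) at $u$ and (4) at $\bar x_{k-1}$. The error terms sum to $2\eta\langle e,x_k-u\rangle+\eta\langle e,u-\bar x_{k-1}\rangle$. We bound the first by (5). By (2), the second is at most $\frac{\eta^2}{2\gamma}\|e\|_*^2+\gamma d_{k-1}$. Applying (2) also to $\mathbf D(\bar x_{k-1},x_k)$ gives

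$$W_k+R_k\le W_{k-1}+\gamma d_{k-1}.$$

A reset changes $W_{k-1}$ by at most $2\gamma\Phi(x_{k-1})-d_{k-1}$ and sets $d_{k-1}$ to zero. It occurs with probability $\gamma$, so in expectation it cancels the term $\gamma d_{k-1}$. With each $W_k$ evaluated before the next reset,

$$\mathbb E[W_k+R_k]\le\mathbb E\,W_{k-1}+2\gamma^2\,\mathbb E\,\Phi(x_{k-1}).\tag{6}$$

*Step 2: gradient growth.* Expanding both sides verifies the identity

$$\begin{aligned}h(x_k,\bar x_k)={}&h(x_k,\bar x_{k-1})+h(x_{k+1},\bar x_k)-h(x_{k+1},\bar x_{k-1})\\&+\langle\nabla g(x_{k+1})-\nabla g(x_k),\bar x_k-\bar x_{k-1}\rangle.\end{aligned}$$

By (3) and Young's inequality, it follows that for $1\le k<n$,

$$8\gamma^2\Phi(x_k)=2\eta\mu\Phi(x_k)\le R_k+R_{k+1}.$$

Thus $4\gamma^2\sum_{k=1}^{n-1}\Phi(x_k)\le\sum_{k=1}^nR_k$. Summing (6) now gives

$$2\gamma^2\sum_{k=1}^{n-1}\mathbb E\,\Phi(x_k)\le W_0+2\gamma^2\Phi(x_0)\le6\Phi(x_0)+2Ag(x_0)\le12\Phi(x_{\rm in}).$$

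The last inequality uses $2A\le(n+1)^2/6$ and Lemma 4.2. Since $\gamma^2(n-1)\ge41$, the claim follows. ∎

**Corollary 4.4.** *Let (1) be uncoupled and satisfy Assumption 2.1, let $z_0\in X\times Y$, and let $0<\varepsilon\le1/2$. A point $\hat z$ with $\mathbb E\,\mathcal E(\hat z)\le\varepsilon\mathcal E(z_0)$ can be found with $O(\kappa^{4/7}\log(1/\varepsilon))$ queries under two-sided QGG, and with $O(\sqrt\kappa\log(1/\varepsilon))$ queries under two-sided QFG.*

*Proof.* Under QGG, repeat Algorithm 1 on each block. Under QFG we have $\Phi\le\kappa g$, so by Lemma 4.2, $\lceil12\sqrt\kappa\rceil$ steps of Phase I halve $\Phi$. This is the usual restart argument. ∎

## 5 A Class of Hard Problems Satisfying QGG

The notation of Sections 3 and 4 is not used from here on. Let $J$ be an integer larger than a suitable absolute constant, and set

$$T=2^J,\qquad K=T^2,\qquad N=T^4,\qquad\alpha=T^{-2},\qquad\delta=T^{-6},\qquad\rho=N^{-2},$$

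and $t_n=2^{-n}/T$ for $1\le n\le J$. Note that $K^2=N$, $\alpha=N\delta$ and $t_n\ge\alpha$.

The objective hides a path of length $N$ in a binary tree. Its gradient has size about $\delta$, and a solution must reach height about $\alpha$ along the path. These scales alone give a growth modulus near $\delta\alpha=N^{-2}$, which corresponds to the classical exponent $1/2$. We design the generator so that the Bregman projection has the much larger height $1/T$, up to logarithms, where the gradient is supported. The modulus then becomes about $\delta/T=N^{-7/4}$.

### 5.1 The Geometry

A *word* is a binary string of length at most $N$, and $\mathcal L=\{0,1\}^N$ is the set of *leaves*. We write $\omega|i$ for the prefix of $\omega$ of length $i$, and $\omega\succeq S$ if $S$ is a prefix of $\omega$.

An *atom* is a pair $a=(\omega,k)$ in $\mathcal A=\mathcal L\times\{0,\dots,K-1\}$.

- Its *anchor* is $S(a)=\omega|kK$.
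- Its *stem* consists of the words $\omega|i$ with $i\le kK$.
- Its *tip* consists of the words $\omega|i$ with $kK<i\le\min\{(k+2)K,N\}$.

Let $\mathcal U=\mathbb R^{\mathcal L}\times(\mathbb R^{\mathcal A})^J$ and $U=\Delta(\mathcal L)\times\Delta(\mathcal A)^J$. For $x=(p,\lambda^1,\dots,\lambda^J)\in\mathcal U$, define the linear forms

$$q_\omega=p_\omega+\rho\sum_{n,k}\lambda^n_{\omega,k},\qquad q_S=\sum_{\omega\succeq S}q_\omega,\qquad\beta^n_S=\rho q_S+\sum_{a:\,S(a)=S}\lambda^n_a,$$

$$b^n_S=\sum_{a:\,S\in\mathrm{stem}(a)}\lambda^n_a,\qquad c^n_S=\sum_{a:\,S\in\mathrm{tip}(a)}\lambda^n_a,$$

$$\phi_S=4\alpha q_S+\sum_nt_n(b^n_S+c^n_S),\qquad v_\omega=p_\omega+\sum_{n,k}\frac{K+k}{16JK}\lambda^n_{\omega,k}.$$

The form $\phi_S$ is the height mentioned above. As vectors, $q$ is indexed by leaves, $\beta^n$ by anchors, and $c^n=\mathbf C\lambda^n$ by words. We equip $\mathcal U$ with the norm

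$$\|x\|^2=\alpha^2\|q\|_1^2+\sum_nt_n^2\left(\|\beta^n\|_1^2+\|\lambda^n\|_2^2+\|c^n\|_\infty^2+K^{-1}\|c^n\|_2^2\right).$$

Let $\mathbf Ax$ list all the numbers $\phi_S$, $\alpha c^n_S$ and $v_\omega/N$. We call these *features*, and each is attached to the word in its subscript. For every level $i$,

$$\sum_{|S|=i}|q_S|\le\|q\|_1,\qquad\sum_{|S|=i}|b^n_S|\le\|\beta^n\|_1+\rho K\|q\|_1.$$

Also $\|v\|_2\le\|q\|_1+\sqrt K\sum_n\|\lambda^n\|_2$. Cauchy–Schwarz over $n$ therefore gives

$$\|\mathbf Ax\|_\infty\le C\sqrt J\|x\|,\qquad\|\mathbf Ax\|_2\le C\sqrt{NJ}\|x\|.\tag{7}$$

Put $\hat q_\omega=q_\omega+2^{-N}$ and $\hat\beta^n_S=\beta^n_S+\rho2^{-|S|}$. On $U$, these vectors have total mass at most $3$ and $2$ respectively, and their entries are at least $\rho2^{-N}$. Let $\mathsf E(r)=\sum_ir_i\ln r_i$, and let $\chi(r)=\rho\ln(1+r/\rho)$ act entrywise. Define

$$\psi_0(x)=\alpha^2\mathsf E(\hat q)+\sum_nt_n^2\Big[\mathsf E(\hat\beta^n)+\mathsf E(\lambda^n+\rho)+\tfrac12\|\mathbf C\chi(\lambda^n)\|_2^2-2K\sum_a\chi(\lambda^n_a)\Big].$$

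This function is infinitely differentiable near $U$. For $\lambda\in\Delta(\mathcal A)$, set

$$P_a(\lambda)=(\mathbf C^\top\mathbf C\chi(\lambda))_a,\qquad\Gamma_a(\lambda)=\chi'(\lambda_a)\,(2K-P_a(\lambda)).$$

The last two terms in the bracket have partial derivative $-\Gamma_a$. Since $0\le\chi(r)\le r$ and $\chi'(r)=\rho/(r+\rho)$,

$$0\le P_a(\lambda)\le\sum_{S\in\mathrm{tip}(a)}(\mathbf C\lambda)_S\le2K,\qquad0\le\Gamma_a(\lambda)\le2K.\tag{8}$$

**Lemma 5.1.** *There are an absolute constant $C_1$ and a generator on $\mathcal U$ with Lipschitz gradient whose values and gradients on $U$ are those of $C_1\psi_0$.*

The proof is in Appendix A.

### 5.2 The Objective

For $\theta>0$ and a list $r$ of at most $N^3$ real numbers, let

$$H_\theta(r)=\max\left\{\langle\pi,r\rangle-\tfrac12\|\pi\|_{1+1/J}^2:\ \pi\ge0,\ \|\pi\|_1\le\theta\right\}.$$

We call the entries of the unique maximizer $\pi$ the *weights*.

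**Lemma 5.2.** *The function $H_\theta$ is convex, nondecreasing and $CJ$-smooth for $\|\cdot\|_\infty$, and its gradient is $\pi$. Moreover:*

1. *$H_\theta\ge0$, with equality if $r\le0$. If $r_i>0$, then $H_\theta(r)\ge\frac12r_i\min\{r_i,\theta\}$.*
2. *If $\pi_i>0$, then $r_i>\max\{0,\max r-\theta\}$. If $\max r>\theta$, then $\|\pi\|_1=\theta$.*
3. *Deleting entries of weight zero changes neither the value nor the other weights.*

*Proof.* Since $N^3=2^{12J}$, we have $\|\pi\|_1\le2^{12}\|\pi\|_{1+1/J}$. The penalty is thus $1/(CJ)$-strongly convex for $\|\cdot\|_1$, which gives smoothness. Convexity, monotonicity and item 3 are immediate. For item 1, test $\pi=0$ and the vector with the single nonzero entry $\min\{r_i,\theta\}$.

For item 2, the gradient of the penalty has entries $\gamma_i\in[0,\theta]$, positive exactly when $\pi_i>0$. There is a multiplier $\nu\ge0$, zero unless $\|\pi\|_1=\theta$, such that $r_i\le\nu+\gamma_i$, with equality when $\pi_i>0$. Both assertions follow. ∎

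Fix a hidden leaf $\sigma$, and put $U_\sigma=\{x\in U:v_\sigma\ge1/2\}$. Let $\tilde c^n_0=1$ and $\tilde c^n_i=c^n_{\sigma|i}$ for $i\ge1$. For each $\theta$ in $\mathcal T=\{2^m\delta/4:0\le m\le4J\}$, define the affine functions

$$r^\theta_{n,i,l}(x)=\alpha\tilde c^n_i-\phi_{\sigma|l}-\theta(l-i),\qquad1\le n\le J,\quad0\le i<l\le N.$$

Define also

$$r_*(x)=\frac{1/2-v_\sigma}N,\qquad B(x)=3\|(N,\mathbf Ax)\|_N+\frac{\|(N,\mathbf Ax)\|_2}N-4N.$$

The list $r^\theta(x,\zeta)$ consists of all $r^\theta_{n,i,l}(x)$, the number $B(x)$, and a scalar input $\zeta$. For $\theta=\delta/4$ only, it also contains $r_*(x)$. Set

$$G_\sigma(x,\zeta)=\sum_{\theta\in\mathcal T}H_\theta(r^\theta(x,\zeta)).$$

The entry $B$ will hide $\sigma$ from distant queries, and $\zeta$ will link several copies of the construction.

There are at most $3^N$ features, so $\|\mathbf Ax\|_N\le3\|\mathbf Ax\|_\infty$. The Hessian of $\|\cdot\|_p$ at $y\neq0$ is at most $(p-1)\|\cdot\|_p^2/\|y\|_p$ for $p\ge2$. By (7), the convex function $B$ is therefore $C\sqrt J$-Lipschitz and $CJ$-smooth. On $U$ we have $\|\mathbf Ax\|_\infty\le1$ and $\|\mathbf Ax\|_2\le N$, so $B<0$ there.

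On $U$ we also have $p_\sigma\le v_\sigma\le p_\sigma+1/8$. Hence

$$q_{\sigma|l}\ge p_\sigma\ge3/8\quad\text{for all }l\text{ and all }x\in U_\sigma.\tag{9}$$

It follows that for $x\in U$, $G_\sigma(x,0)=0$ exactly when $x\in U_\sigma$.

For $1\le j\le N$, call $x\in\mathcal U$ *$j$-quiet* if every feature attached to a word $\sigma|l$ with $l\ge j$ has absolute value at most $\delta/8$.

**Lemma 5.3.** *Let $x$ be $j$-quiet. For every $\zeta$, the entry $r_*$ and all entries $r^\theta_{n,i,l}$ with $l\ge j+3$ have weight zero, and $G_\sigma(x,\zeta)\ge1/(16N^2)$.*

*Proof.* If $i\ge j$, then $r^\theta_{n,i,l}\le\delta/4-\theta\le0$. If $i<j$ and $l\ge j+3$, then

$$r^\theta_{n,i,l}\le r^\theta_{n,i,j}+\delta/4-3\theta\le r^\theta_{n,i,j}-2\theta.$$

Finally, $r^{\delta/4}_{1,0,j}\ge\alpha-\delta/8-\alpha/4\ge\alpha/2\ge r_*+\delta/4$. Apply Lemma 5.2, noting that $\alpha\delta=N^{-2}$. ∎

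### 5.3 Verification of Gradient Growth

For $x\in U$, let $\bar x$ be its projection onto $U_\sigma$ in the Bregman distance of $\psi_0$, and let $\Phi_\sigma(x)$ be that distance.

**Proposition 5.4.** *For $x\in U$ and $0\le\zeta\le\delta/4$, we have $\Phi_\sigma(x)\le1$ and*

$$\mathcal H:=\langle\nabla G_\sigma(x,\zeta),(x-\bar x,\zeta)\rangle\ge\frac{\Phi_\sigma(x)}{CJT^7}.$$

*Proof.* Each summand of $G_\sigma$ is convex, nonnegative, and zero at $(\bar x,0)$. It therefore contributes at least its own value to $\mathcal H$. We may assume $d:=1/2-v_\sigma(x)>0$. Write $\Phi=\Phi_\sigma(x)$. Linear forms without an argument are evaluated at $x$.

*Step 1: an upper bound on $\Phi$.* Move $p$ toward the vertex $\sigma$ by the fraction $d/(1-p_\sigma)\le2d$, and keep every $\lambda^n$ fixed. The new point $x'$ lies in $U_\sigma$.

Let $\mathsf{KL}$ be the Bregman distance of $\mathsf E$. In $\mathsf{KL}(\hat q(x'),\hat q)$, the coordinate $\sigma$ contributes at most $d\ln(1+d/\hat q_\sigma)$. The others contribute at most $4d^2$ in total, because $r'\ln(r'/r)-r'+r\le(r'-r)^2/r$. The log-sum inequality gives $\mathsf{KL}(\hat\beta^n(x'),\hat\beta^n)\le\rho K\,\mathsf{KL}(\hat q(x'),\hat q)$. Hence

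$$\Phi\le\frac2N\left[4d^2+d\ln(1+d/\hat q_\sigma)\right].\tag{10}$$

Since $d\le1/2$ and $\hat q_\sigma\ge2^{-N}$, this yields $\Phi\le2/N+\ln2\le1$.

*Step 2: points with noticeable mass on $\sigma$.* Let

$$m_i=\sum_{\omega\succeq\sigma|i}\Big(p_\omega+\sum_{n,k}\lambda^n_{\omega,k}\Big).$$

This sequence is nonincreasing, and $q_{\sigma|i}\ge\rho m_i$.

Suppose $m_N>N^{-3}$. Then $\hat q_\sigma\ge\max\{N^{-5},3/8-d\}$. Treating $d\le1/4$ and $d>1/4$ separately in (10) gives $\Phi\le CJd^2/N$. Lemma 5.2, applied to $r_*=d/N$, gives $\mathcal H\ge\delta d^2/(4N)$. Thus $\mathcal H\ge\delta\Phi/(CJ)$, which suffices.

From now on assume $m_N\le N^{-3}$. Let $j\ge1$ be the first index with $m_j\le N^{-3}$, and put $k=\lfloor(j-1)/K\rfloor$. Each feature attached to $\sigma|l$ lies in $[0,m_l]$, so $x$ is $j$-quiet.

*Step 3: locating the gradient.* Put

$$s=\max_{n,\ 0\le i<j}\frac{N\tilde c^n_i}{j-i}\in[1,N],$$

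and choose $\theta\in\mathcal T$ with $s\delta/8<\theta\le s\delta/4$. For a maximizing pair $(n,i)$ we have $r^\theta_{n,i,j}(x)\ge3\theta-\delta/8>2\theta$.

By Lemma 5.2, the weights of this list sum to $\theta$, and $B$ and $\zeta$ have weight zero. By Lemma 5.3, only entries $r^\theta_{n,i,l}$ with $l\le j+2$ carry weight. Each of them is positive at $x$ and at most $\alpha-\phi_{\sigma|l}(\bar x)$ at $\bar x$.

Since $j\le(k+1)K$, every atom $(\sigma,k')$ with $k'\ge k$ contains these words $\sigma|l$ in its stem or tip. With (9), we obtain

$$\mathcal H\ge\frac{s\delta}8\Big(\frac\alpha2+\max_nt_n\Lambda_n\Big),\qquad\Lambda_n:=\sum_{k'\ge k}\lambda^n_{\sigma,k'}(\bar x).\tag{11}$$

*Step 4: locating the projection.* We claim that, for a sufficiently large absolute constant $C_0\ge1$ and every $n\le J$,

$$4^n\Phi\ge C_0J^2s\quad\Longrightarrow\quad\Lambda_n\ge1/2.\tag{12}$$

The set $U_\sigma$ is a polytope. Hence there is $\nu\ge0$ with $\nu(v_\sigma(\bar x)-1/2)=0$ and

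$$\langle\nabla\psi_0(\bar x)-\nabla\psi_0(x)-\nu\nabla v_\sigma,\ u-\bar x\rangle\ge0\qquad\forall u\in U.\tag{13}$$

Taking $u=x$ gives $\Phi\le\langle\nabla\psi_0(\bar x)-\nabla\psi_0(x),\bar x-x\rangle\le\nu/2$. Under the hypothesis of (12), therefore,

$$V:=\frac{\nu}{16JKt_n^2}=\frac{4^n\nu}{16J}\ge\frac{C_0Js}8.$$

Write $\lambda=\lambda^n(x)$ and $\bar\lambda=\lambda^n(\bar x)$. Let $\varpi_a$ be the $\lambda^n_a$-coordinate of the first vector in (13), divided by $t_n^2$. By (13), $\bar\lambda$ is supported on atoms that minimize $\varpi_a$. For $a=(\omega,k')$,

$$\varpi_a=\ln\frac{\hat\beta^n_{S(a)}(\bar x)}{\hat\beta^n_{S(a)}(x)}+\Gamma_a(\lambda)-\Gamma_a(\bar\lambda)-V(K+k')\mathbf 1_{\omega=\sigma}+O(J).\tag{14}$$

The remainder has two sources. The term $\mathsf E(\lambda^n+\rho)$ contributes at most $\ln(2/\rho)=O(J)$ in absolute value. The dependence through $q_\omega$ contributes $t_n^{-2}\rho(\alpha^2+\rho K)\,O(N)=O(1)$.

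We compare every atom with $(\sigma,k)$. Since $kK<j$, we have $\hat\beta^n_{\sigma|kK}(x)\ge\rho^2m_{kK}\ge N^{-7}$. By (8) and (14), every atom $a$ in the support of $\bar\lambda$ satisfies

$$\varpi_a\le\varpi_{(\sigma,k)}\le2K-V(K+k)+O(J).\tag{15}$$

First let $a=(\omega,k')$ be in the support, with $\omega\ne\sigma$. By (8), (14) and (15), the logarithm in (14) is at most $4K-VK+O(J)\le-\ln8$. Summing over the distinct anchors of such atoms shows that their total mass is at most $\frac18\sum_S\hat\beta^n_S(x)\le\frac14$.

Next let $a=(\sigma,k')$ with $k'<k$, and suppose that $\bar\lambda_a\ge1/(4K)$. Then the logarithm in (14) is at least $-\ln(8K)$, and $\Gamma_a(\bar\lambda)\le8K^2\rho\le1$.

A word $\sigma|i$ in the tip of $a$ has $c^n_{\sigma|i}\le s(j-i)/N$ if $i<j$, and $c^n_{\sigma|i}\le N^{-3}$ otherwise. Both bounds are at most $2s(k-k')K/N$. By (8), $P_a(\lambda)\le4s(k-k')$. Also $1-\chi'(\lambda_a)\le m_N/\rho\le1/N$. Consequently

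$$\Gamma_a(\lambda)\ge2K-4s(k-k')-1.$$

Now (14) and (15) give $(V-4s)(k-k')\le O(J)$, which is impossible for large $C_0$. So each of these fewer than $K$ atoms has mass below $1/(4K)$. Their total mass is at most $1/4$, and (12) follows.

*Step 5: choosing the scale.* Let $n$ be the least positive integer with $4^n\Phi\ge C_0J^2s$. Since $\Phi\le1$, we have $4^n\Phi\le4C_0J^2s$.

The bracket in (11) is at least $2^{-n}/(2T)$. This follows from (12) if $n\le J$, and from $\alpha=2^{-J}/T$ otherwise. Therefore

$$\mathcal H\ge\frac{s\delta\,2^{-n}}{16T}\ge\frac{\delta\sqrt{s\Phi}}{32\sqrt{C_0}\,JT}\ge\frac{\Phi}{CJT^7}.\qquad∎$$

## 6 Lower Complexity Bound

To obtain the factor $\log(1/\varepsilon)$, we link $M$ copies of the construction. Let $\mathcal X=\mathcal U^M$, $X=U^M$ and $w_i=N^{-11(i-1)}$. For $x=(x^1,\dots,x^M)$, put

$$\|x\|^2=\sum_iw_i\|x^i\|^2,\qquad\psi(x)=\sum_iw_i\tilde\psi(x^i),$$

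where $\tilde\psi$ is the generator of Lemma 5.1. Then $\psi$ is a generator with Lipschitz gradient. Given leaves $\sigma^1,\dots,\sigma^M$, define

$$g_0=0,\qquad g_i(x)=G_{\sigma^i}\big(x^i,N^5g_{i-1}(x)\big),\qquad g=\sum_{i=1}^Mw_ig_i.$$

**Proposition 6.1.** *The solution set of $\min_Xg$ is $\prod_iU_{\sigma^i}$, and $\Phi\le2C_1$ on $X$. Moreover, $g\in\mathcal Q(L_0,\mu_0)$, where $L_0,\mu_0$ depend only on $J$ and $L_0/\mu_0\le C_2J^4T^7$ for an absolute constant $C_2\ge1$.*

*Proof.* The function $g$ is nonnegative on $\mathcal X$, and its zero set in $X$ is $\prod_iU_{\sigma^i}$. Thus $\nabla g=0$ on the solution set. The projection separates over the copies, so $\Phi(x)=C_1\sum_iw_i\Phi_{\sigma^i}(x^i)\le2C_1$.

*Smoothness.* Let $|x|_i^2=\sum_{i'\le i}N^{10(i-i')}\|x^{i'}\|^2$. We show by induction that $g_i$ is convex, 1-Lipschitz and $CJ^3$-smooth for $|\cdot|_i$.

If this holds for $i-1$, then $N^5g_{i-1}$ is 1-Lipschitz and 1-smooth for $|\cdot|_i$. By (7), every entry in the lists defining $g_i$ is then convex, $C\sqrt J$-Lipschitz and $CJ$-smooth. By Lemma 5.2, the summand indexed by $\theta$ is convex, $C\sqrt J\theta$-Lipschitz and $CJ^2$-smooth. There are $4J+1$ summands and $\sum_{\theta\in\mathcal T}\theta\le\alpha/2$, which completes the induction.

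Since $\sum_iw_i|x|_i^2\le2\|x\|^2$, the function $g$ is $CJ^3$-smooth.

*Growth.* For $x\in X$, let $h_i=\langle\nabla g_i(x),x-\bar x\rangle$. Convexity gives $h_i\ge g_i(x)\ge0$.

If $N^5g_{i-1}(x)\le\delta/4$, then the chain rule, the inequalities $\partial_\zeta G_{\sigma^i}\ge0$ and $h_{i-1}\ge g_{i-1}(x)$, and Proposition 5.4 give $h_i\ge\Phi_{\sigma^i}(x^i)/(CJT^7)$. Otherwise $i\ge2$ and

$$w_{i-1}h_{i-1}\ge w_iN^6\delta/4\ge w_i\Phi_{\sigma^i}(x^i).$$

Summing over $i$ uses each term $w_ih_i$ at most twice. Hence $\langle\nabla g(x),x-\bar x\rangle\ge\Phi(x)/(CJT^7)$. ∎

We can now prove the main result.

**Theorem 6.2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$. Then there are a normed space, a product of simplices $X$ in it, a generator with Lipschitz gradient, and a finite family of objectives in $\mathcal Q(L,\mu)$ such that the following holds. For every $x_0\in X$ and every first-order method making at most*

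$$c_0\,\frac{\kappa^{4/7}}{\ln^5\kappa}\,\ln\frac1\varepsilon\tag{16}$$

*queries, there is a member of the family on which the output $\hat x$ satisfies $\Phi(\hat x)>\varepsilon\Phi(x_0)$ with probability at least $3/4$.*

*Proof.* Let $J$ be the largest integer with $C_2J^4T^7\le\kappa$, and put

$$M=\Big\lceil\frac{\ln(1/\varepsilon)}{33\ln N}\Big\rceil,\qquad Q=\Big\lfloor\frac N{37J}\Big\rfloor,\qquad j_k=36Jk\quad(0\le k\le Q).$$

The family consists of the functions $(L/L_0)g$, which lie in $\mathcal Q(L,\mu)$ by Proposition 6.1. The scaling does not affect the argument, so we omit it.

We have $J\le\ln\kappa$ and $N\ge(\kappa/J^4)^{4/7}/C$. For small $c_0$, the quantity (16) is therefore at most $MQ/2-1$. We count the output as one more query, and append arbitrary queries after it.

Draw $\sigma^1,\dots,\sigma^M$ independently and uniformly. By averaging, it suffices to prove the probability bound over these leaves with the random seed of the method fixed.

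*Step 1: queries that reveal little.* Say that $x$ *passes test $(i,k)$* if $\|\mathbf Ax^i\|_2>5N^2$ or $x^i$ is $j_k$-quiet for $\sigma^i$. We claim that $g(x)$ and $\nabla g(x)$ can then be computed from $\sigma^1,\dots,\sigma^{i-1}$ and $\sigma^i|(j_k+2)$.

In any copy $i'$, every entry that involves $\sigma^{i'}$ is at most $2\|\mathbf Ax^{i'}\|_\infty+1$. If $\|\mathbf Ax^{i'}\|_2>5N^2$, then $B(x^{i'})\ge3\|\mathbf Ax^{i'}\|_\infty+N$. By Lemma 5.2, all those entries then have weight zero, and $g_{i'}(x)\ge1/(16N^2)$.

Together with Lemma 5.3, this shows that $g_i(x)\ge1/(16N^2)$. It also shows that in copy $i$ we may delete $r_*$ and all entries with $l>j_k+2$.

The input of copy $i+1$ is now $\zeta\ge N^3/16$. Either $B$ dominates there as above, or every entry involving $\sigma^{i+1}$ is at most $10N^2+1<\zeta-1$. In both cases these entries may be deleted, and again $g_{i+1}(x)\ge1/(16N^2)$. Repeating this through the remaining copies proves the claim.

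*Step 2: stages.* Divide the run into stages $i=1,\dots,M$. The $k$-th query of stage $i$ is given test $(i,k)$. The stage ends after $Q$ passes or at its first failure. In the latter case we call the stage *short*, and the failed query becomes the first query of the next stage. By Step 1 and induction, the first query of stage $i$ depends only on $\sigma^1,\dots,\sigma^{i-1}$.

Condition on these leaves. Consider the modified run in which every query of stage $i$ is answered with the deletions of Step 1, whether or not it passes. Its queries agree with the true ones up to and including the first failure. Its $k$-th query $x$ depends only on $\sigma^i|(j_{k-1}+2)$.

Given that prefix, each word $\sigma^i|l$ with $l\ge j_k$ is uniform over at least $2^{36J-2}=N^9/4$ words. If $\|\mathbf Ax^i\|_2\le5N^2$, the expected sum of the squared features attached to these words is at most $100N^{-5}$. By Markov's inequality, the test fails with probability at most

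$$100N^{-5}(8/\delta)^2=6400N^{-2}.$$

A union bound over $k\le Q$ shows that each stage is short with probability at most $1/8$.

*Step 3: the output.* By Markov's inequality, with probability at least $3/4$ fewer than $M/2$ stages are short. In that event, each of the first $\lceil MQ/2\rceil$ queries passes some test. In particular, $\hat x$ passes a test $(i,k)$.

Since $\hat x\in X$, the block $\hat x^i$ must be $j_k$-quiet. Thus $q_{\sigma^i}(\hat x^i)\le\delta/(32\alpha)\le1/8$. By (9), the norm distance from $\hat x^i$ to $U_{\sigma^i}$ is at least $\alpha/4$. Hence

$$\Phi(\hat x)\ge\frac{w_M}{32N}\ge\frac{\varepsilon^{1/3}}{32N}>2C_1\varepsilon\ge\varepsilon\Phi(x_0).$$

The strict inequality holds because $\varepsilon^{-2/3}\ge\kappa^{2/3}\ge N^{7/6}$ and $J$ is large. ∎

**Corollary 6.3.** *Fix $L_{xx}\ge\mu_x>0$, $L_{yy}\ge\mu_y>0$ and $L_{xy},L_{yx}\ge0$ with $\kappa\ge\kappa_0$, and let $0<\varepsilon\le1/\kappa$. There are spaces, feasible sets, generators with Lipschitz gradients and a starting point $z_0$ with the following property. For every first-order method making at most the number (16) of queries, some problem (1) satisfying Assumption 2.1 and two-sided QGG with these constants gives $\mathcal E(\hat z)>\varepsilon\mathcal E(z_0)$ with probability at least $3/4$.*

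*Proof.* By symmetry, assume $\kappa=L_{xx}/\mu_x$. Take $g$ from Theorem 6.2 and set $f(x,y)=g(x)-\mu_yy^2/2$, with $Y=\mathbb R$, generator $y^2/2$ and $y_0=0$. ∎

**Remark 6.1.** These instances satisfy the smoothness, growth and generator assumptions of [1], so Corollary 6.3 applies to GAPD and to any modification of it. When all four Lipschitz constants and $\mu_y$ equal $L$, it also excludes the bound $O(L/\sqrt{\mu_x\mu_y}\,\log(1/\varepsilon))$, which is optimal for Euclidean strongly convex–strongly concave problems [13, 14]. Both the dimension and $L_\psi$ are at least exponential in $N$. The corollary therefore does not exclude square-root bounds that depend on either quantity, even logarithmically.

## 7 Conclusion and Future Directions

No geometry-independent guarantee under two-sided QGG can have an exponent below $4/7$ in the primal or dual condition number. For uncoupled problems this exponent is attained, and the bounds match up to a factor $\log^5\kappa$ when $\varepsilon\le1/\kappa$. On these problems, gradient growth is polynomially harder to exploit than functional growth, although it is the stronger assumption for quadratic generators.

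Three questions remain open: the optimal dependence on the coupling constants, whether a deterministic method attains the exponent $4/7$, and whether the lower bound persists when $L_\psi$ is polynomial in $\kappa$.

## Appendix A. Proof of Lemma 5.1

*Strong convexity on $U$.* Fix $x\in U$ and a direction $\xi$. By Cauchy–Schwarz, the second derivatives of $\mathsf E(\hat q)$ and $\mathsf E(\hat\beta^n)$ along $\xi$ are at least $\|q(\xi)\|_1^2/3$ and $\|\beta^n(\xi)\|_1^2/2$.

Fix $n$, and put $\lambda=\lambda^n(x)$ and $y=\lambda^n(\xi)$. Split $y=y'+y''$, where $y'_a=\chi'(\lambda_a)y_a$. The other three terms in the bracket defining $\psi_0$ have second derivative

$$I+\|\mathbf Cy'\|_2^2+\sum_a(P_a(\lambda)-2K)\chi''(\lambda_a)y_a^2,\qquad I:=\sum_a\frac{y_a^2}{\lambda_a+\rho}.$$

The sum involving $\chi''$ is nonnegative by (8), since $\chi''<0$. Moreover $\|y\|_2^2\le2I$, and

$$\|y''\|_1^2\le I\sum_a\frac{\lambda_a^2}{\lambda_a+\rho}\le I.$$

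Each column of the zero–one matrix $\mathbf C$ has at most $2K$ ones. Therefore

$$\|\mathbf Cy\|_\infty\le\|\mathbf Cy'\|_2+\sqrt I,\qquad\|\mathbf Cy\|_2\le\|\mathbf Cy'\|_2+\sqrt{2KI}.$$

These estimates control every term of $\|\xi\|^2$. Hence $C_1\nabla^2\psi_0(x)[\xi,\xi]\ge2\|\xi\|^2$ on $U$ for an absolute constant $C_1$.

*Extension to $\mathcal U$.* By compactness, there is $r>0$ such that on the Euclidean $3r$-neighborhood of $U$, the function $\psi_0$ is infinitely differentiable and $C_1\nabla^2\psi_0[\xi,\xi]\ge\|\xi\|^2$. Let $\varphi$ be an infinitely differentiable cutoff that equals one on the $r$-neighborhood and zero outside the $2r$-neighborhood. With $R=\max_U\|x\|_2$, put

$$e(x)=\operatorname{dist}_2(x,U)^2+\frac{r^2}{2R^2}\left(\|x\|_2^2-R^2\right).$$

This function is strongly convex and has Lipschitz gradient. It is nonpositive on $U$ and at least $r^2/2$ outside the $r$-neighborhood.

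Choose a convex nondecreasing $C^2$ function $\varsigma$ that vanishes on $(-\infty,0]$ and has slope one on $[r^2/2,\infty)$. For $M_0>0$, set

$$\tilde\psi=C_1\varphi\psi_0+M_0\,\varsigma\circ e.$$

This function has Lipschitz gradient and agrees with $C_1\psi_0$ to first order on $U$. Inside the $r$-neighborhood, the second term is convex, so the Hessian of $\tilde\psi$ is at least $\|\xi\|^2$ almost everywhere. Outside it, the first term has bounded Hessian, while the Hessian of the second is at least a positive multiple of $M_0$ times the identity. For large $M_0$, the function $\tilde\psi$ is therefore 1-strongly convex on $\mathcal U$. ∎

## References

[1] C. Melcher, A. Jalilzadeh, E. Yazdandoost Hamedani. Linear convergence of a unified primal–dual algorithm for convex–concave saddle point problems with quadratic growth. arXiv:2510.11990.

[2] I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175, 2019.

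[3] H. Zhang, W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645.

[4] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510.

[5] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[6] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[7] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.

[8] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144.

[9] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594.

[10] Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.

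[11] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.

[12] Yu. Nesterov. How to make the gradients small. *Optima* 88, 2012.

[13] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. arXiv:1912.07481.

[14] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[15] G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. *SIAM J. Optim.* 32, 2022.

[16] H. Zhang, Y.-H. Dai. Mirror frameworks for relatively Lipschitz and monotone-like variational inequalities. arXiv:2108.12070.

[17] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
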